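# Substructure Encodings Cannot Replace Subgraph GNNs: Near-Linear Depth Is Necessary at Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

A popular way to strengthen a message-passing graph neural network (GNN) is to precompute structural features, such as random-walk probabilities, distances, spectral projections or subgraph counts. The hope is that a well-chosen parallelizable encoding gives $K$-hop message passing the power of a subgraph GNN. We prove that no encoding computed by a shallow Weisfeiler-Lehman (WL) procedure does so, even at very high order. For every $k$ up to $\Theta(n/\log^4 n)$, we construct two bounded-degree graphs on $n$ nodes that a 1-hop subgraph GNN distinguishes. Message passing with any number of hops and layers fails on them, even when it receives all node and pair features computed by $\Theta(n/\log^4 k)$ rounds of $k$-WL. The bound is optimal for constant $k$ and within a factor $\log^4 k$ of optimal in general. An analogous obstruction holds at every level of the WL hierarchy. The main ingredient is a lower bound showing that the depth of ordinary color refinement can hardly be traded for order. We also show that any sufficient encoding bounded by a fixed level of the hierarchy is P-hard, whatever algorithm computes it.

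## 1 Introduction

Message-passing GNNs are at most as expressive as the 1-WL test, and there are two common ways to go further. Subgraph GNNs change the layer, so that every update processes a subgraph around each node [2, 3]. Encoding methods keep a cheap layer and supply it with structural features computed in advance. The second approach is attractive because the features are computed once, usually by a few parallel matrix operations.

Yao, Wang, Zhang and Liang [1] formulate this approach through a general *substructure encoding function*. They instantiate it with random walks and combine it with $K$-hop message passing to obtain the SEK 1-WL test. Their Theorem 2 states that this test is strictly stronger than Subgraph 1-WL. They ask for cheaper mechanisms, for other useful encodings, and for the relation between $K$-hop GNNs and the subgraph architecture ESAN [3].

Several particular encodings are known to have limitations [4, 6–9]. Such results leave room for a better encoding that uses longer walks, larger patterns or tensors of higher order. We therefore ask:

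***Can any parallelizable encoding give $K$-hop message passing the expressive power of a subgraph GNN?***

Our contributions are as follows.

- **Order does not replace depth.** Some $n$-node graphs are distinguished by 1-WL and still resist $\Omega(n/\log^4 k)$ rounds of $k$-WL (Theorem 1). Earlier constructions lose at least a polynomial factor in $k$.
- **Encodings do not replace layers.** No encoding of that depth lifts message passing to a subgraph GNN, or lifts any level of the WL hierarchy to the next (Theorem 2). In particular, Theorem 2 of [1] is false, and none of these encodings repairs it.
- **Recomputing the encoding does not help.** High-order layers and message-passing phases of unlimited length may be interleaved freely. Almost linearly many of them are still needed (Theorem 3).
- **Other parallel algorithms do not help.** If a sufficient encoding is bounded by $k$-WL for some constant $k$, then computing it is P-hard (Theorem 4).

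## 2 Preliminary

### 2.1 Notation

Graphs are finite, simple and unlabelled. We write $\mathcal N(u)$ for the neighbors of $u$, and $G_u^K$ for the subgraph induced by the nodes within distance $K$ of $u$, rooted at $u$. Multisets are written $\{\!\{\cdot\}\!\}$, and logarithms have base two.

A test *distinguishes* two graphs if their multisets of colors differ. It *dominates* another test if it distinguishes every pair that the other does. Colors are *stable* when further rounds do not change the joint partition of the two graphs being compared.

### 2.2 Weisfeiler-Lehman Test

The 1-WL test repeatedly appends to the color of each node the multiset of its neighbors' colors. For $k\ge2$, the $k$-WL test colors $k$-tuples. The initial color $\chi^0(\mathbf u)$ records the equalities and adjacencies in $\mathbf u$, and

$$\chi^{t+1}(\mathbf u)=\Big(\chi^t(\mathbf u),\ \big(\{\!\{\chi^t(\mathbf u[j\leftarrow w]):w\in V\}\!\}\big)_{j=1}^k\Big).$$

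This is the convention of [1], in which 2-WL has the power of 1-WL. The color $\chi^T(\mathbf u)$ carries the same information as the formulas of counting logic with $k$ variables and quantifier depth $T$ [10, 11].

### 2.3 More expressive GNNs

**Subgraph 1-WL** replaces the color of $u$ by the isomorphism type of $G_u^K$ with its current colors [1, 2].

**The triangle test** is a weak special case. It runs one message-passing layer inside each 1-hop ego-network and pools the result:

$$c^{t+1}(u)=\Big(c^t(u),\ \{\!\{\big(c^t(v),\{\!\{c^t(w):w\in\mathcal N(u)\cap\mathcal N(v)\}\!\}\big):v\in\mathcal N(u)\}\!\}\Big).$$

**ESAN** refers here to the DSS-WL test with node marking [3, 4]. It keeps a color $\eta(u,v)$ for node $v$ in the copy of the graph where $u$ is marked, and it sets $c(v)=\{\!\{\eta(u,v):u\in V\}\!\}$. A round appends to $\eta(u,v)$ the color $c(v)$ and the multisets of $\eta(u,w)$ and of $c(w)$ over $w\in\mathcal N(v)$.

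At stability, $c(u)$ determines $\eta(u,u)$, and $\eta(u,v)$ determines $c(v)$ and the distance from $u$ to $v$. Hence ESAN dominates the triangle test. So does Subgraph 1-WL for every $K\ge1$. It therefore suffices to prove lower bounds against the triangle test.

### 2.4 Graphs from linear equations

We use a variant of the Cai–Fürer–Immerman construction [10]. Let $\Psi$ be a system of linear equations over $\mathbb F_2$. In all our systems, no equation with two or more variables has all of them inside another equation. Two different equations *meet* if they share a variable.

Give each equation $e$ an integer label $\lambda(e)\ge2$. Equations that meet, or that meet a common equation, get different labels. A bounded number of designated equations get labels used nowhere else.

The graph $G(\Psi)$ has a node $(e,\alpha)$ for every equation $e$ and every assignment $\alpha$ to its variables that satisfies it. Nodes $(e,\alpha)$ and $(e',\alpha')$ are adjacent if $e$ meets $e'$ and the assignments agree on the shared variables. Finally, attach $\lambda(e)$ numbered leaves to each $(e,\alpha)$, so that 1-WL can read the labels. These nodes and leaves form the *fibre* of $e$.

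Suppose that equations have bounded length and that variables occur a bounded number of times. Then boundedly many labels suffice. The graph has bounded degree, and its size is linear in the number of equations.

We always compare $G_1=G(\Psi_1)$ with $G_0=G(\Psi_0)$, where $\Psi_0$ is $\Psi_1$ with all right-hand sides set to zero. The two graphs have equally many nodes.

**The pebble game.** A *position* consists of at most $k$ pebbled equations of $\Psi_1$ and an assignment to their variables that satisfies them. In a move, Spoiler keeps at most $k-1$ of the pebbles and pebbles an equation. Duplicator must extend the retained assignment to satisfy it.

A position is *$T$-safe* if Duplicator can survive $T$ moves from it. Restrictions of $T$-safe positions are $T$-safe.

A position $\pi$ maps each pebbled fibre of $G_0$ bijectively to the same fibre of $G_1$. It sends $(e,\alpha)$ to $(e,\alpha+\pi)$ and preserves leaf numbers. We say that $\pi$ *matches* a tuple in these fibres with its image.

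**Lemma 1.** *Tuples matched by a $T$-safe position have the same color after $T$ rounds of $k$-WL. If the empty position is $(T+k)$-safe, then $T$ rounds do not distinguish $G_0$ from $G_1$.*

*Proof.* Adding a common assignment preserves equality and adjacency, which settles $T=0$.

For the induction step, fix a coordinate $j$ and an equation $e$. Keep the pebbles of the other coordinates and pebble $e$. Duplicator's reply is $(T-1)$-safe, and it gives a color-preserving bijection between the substitutions at coordinate $j$ from the fibre of $e$. Taking all $e$ shows that the multisets in the update agree.

For the second claim, Duplicator reaches a $T$-safe position on any $k$-tuple of equations within $k$ moves. This gives a color-preserving bijection on each product of fibres. ∎

Call a variable $z$ *derived* if some homogeneous equation $d(z)$ of $\Psi_1$ contains $z$ and otherwise only variables derived earlier. The process starts with the equations of the form $z=0$.

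**Lemma 2.** *If $(e,\alpha)\in G_0$ and $(e,\alpha')\in G_1$ have the same stable 1-WL color, then $\alpha$ and $\alpha'$ agree on every derived variable of $e$.*

*Proof.* Use induction on $z$ in the order of derivation. If $e=d(z)$, the assignments agree on the other variables of $e$, and hence on $z$.

Now let $e\ne d(z)$ contain $z$. If $(e,\alpha)$ has a neighbor in the fibre of $d(z)$, then $(e,\alpha')$ has a neighbor of the same color. The labels force it to lie in the same fibre. These two neighbors agree on $z$, so $\alpha$ and $\alpha'$ do too. Otherwise neither node has such a neighbor. Then $d(z)$ is the equation $z=0$, and $\alpha(z)=\alpha'(z)=1$. ∎

## 3 How much can a shallow encoding compute

We first define a class of encodings broad enough to contain the usual choices.

**Definition 1.** (***$(k,T)$-encoding***) Let $r\le k$. A feature $f$ of $r$-tuples in $n$-node graphs is a *$(k,T)$-encoding* if $f(u_1,\dots,u_r)$ is determined by the $k$-WL color $\chi^T(u_1,\dots,u_r,\dots,u_r)$. We call $k$ its order and $T$ its depth.

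There is no restriction on feature dimension or precision. The logical description of $k$-WL gives the following examples.

- Counts of rooted substructures with at most $k$ nodes are $(k,k)$-encodings. So is the exact isomorphism type of an ego-network with fewer than $k$ nodes.
- Distances, walk counts and random-walk probabilities of *all* lengths are $(3,O(\log n))$-encodings. A matrix product costs one counting quantifier, so repeated squaring gives the first $2n$ powers. These determine the others by the Cayley–Hamilton theorem. Spectral projections and resistance distances are covered as well.
- The encoding in Eq. (1) of [1] is a $(4,O(\log n))$-encoding for every radius, walk length and aggregator. This holds whether the walk runs on $G$ or inside $G_u^K$, since one extra variable holds the root.

All the matrix features above have logarithmic depth. Our first theorem shows that even ordinary message passing can compute something that lies far beyond this depth at every order.

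**Theorem 1.** *There is a constant $C$ with the following property. For all $T\ge k\ge2$, there are two graphs of maximum degree at most $C$, each with $n\le CT\log^4k$ nodes, that 1-WL distinguishes and $T$ rounds of $k$-WL do not.*

Taking $k=T$ gives graphs separated by color refinement that contain equally many induced copies of every graph with up to $\Omega(n/\log^4 n)$ nodes.

A *zero circuit* is an acyclic circuit of XOR gates, each with two distinct operands, in which every wire feeds at most two gates and every input is zero. We identify it with its equations: $y=0$ for each input and $y=y'+y''$ for each gate. All its wires are derived.

Given a homogeneous system and a variable $z$, say that Duplicator *holds $z=1$ for $T$ moves* if she survives $T$ moves from the empty position and gives $z$ the value one whenever it is assigned.

**Lemma 3.** *For all $T\ge k\ge2$, there is a zero circuit with $O(T\log^4k)$ wires and output $z$ on which Duplicator holds $z=1$ for $T$ moves of the $k$-pebble game.*

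The proof is in Appendix A. The circuit places variables on a line and makes each one depend on earlier variables at every distance scale. Duplicator repairs a violated equation at the smallest scale that is not crowded with assigned variables. Spoiler must therefore spend almost as many moves as the distance by which he pushes the ones toward the inputs.

*Proof of Theorem 1.* Apply Lemma 3 with $T+k$ in place of $T$. Obtain $\Psi_b$ by adding the designated equation $z=b$. The empty position is $(T+k)$-safe, so Lemma 1 gives the lower bound.

In each graph, the designated equation has exactly one node that is not a leaf. These two nodes disagree on the derived variable $z$. By Lemma 2 their stable colors differ, and no other node has their label. ∎

## 4 Encoding Enhanced WL Algorithms

### 4.1 Encodings computed once

**Definition 2.** (***$r$-WL$[f]$ test***) For a feature $f$ of $r$-tuples, $r$-WL$[f]$ appends $f$ to the initial colors and runs $r$-WL for any number of rounds.

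The test 2-WL$[f]$ dominates message passing over all pairs,

$$c^{t+1}(u)=\big(c^t(u),\ \{\!\{(f(u,v),c^t(v)):v\in V\}\!\}\big).\tag{1}$$

When $f$ includes distances and node encodings, (1) covers $K$-hop message passing for every $K$, SEK 1-WL, and graph transformers with those positional features.

**Theorem 2.** *For every $r\ge2$ there is a constant $C_r$ with the following property. For all $T\ge k\ge r$, there are two graphs of maximum degree at most $C_r$, each with $n\le C_rT\log^4k$ nodes, such that:*

1. *$(r+1)$-WL distinguishes them. For $r=2$, so does 1-WL followed by a single round of the triangle test.*
2. *For every $(k,T)$-encoding $f$, the test $r$-WL$[f]$ does not distinguish them.*

The construction joins $r+1$ deep computations by one equation that $r$-WL cannot check. The encoder has enough order to check the equation but cannot finish the computations. The network that follows can finish them but cannot check the equation.

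To *seal* an equation $z_1+\dots+z_{r+1}=b$, introduce an auxiliary variable $p_{ij}=p_{ji}$ for each pair $i\ne j$. Replace the equation by

$$e_i:\quad z_i+\sum_{j\ne i}p_{ij}=b\cdot[i=1],\qquad i=1,\dots,r+1.\tag{2}$$

The sum of these equations is the original one.

Let $\Phi$ be a homogeneous system with a variable $z$. Form $\Psi_b$ from $r+1$ disjoint copies of $\Phi$ and the designated equations (2), where $z_i$ is the $i$-th copy of $z$. Call a position *flat* if it has at most $r$ pebbles and assigns zero to all its variables except possibly the $p_{ij}$.

**Lemma 4.** *The graphs $G_b=G(\Psi_b)$ have the following properties.*

*(a) If $z$ is derived in $\Phi$, they satisfy part 1 of Theorem 2.*

*(b) If Duplicator holds $z=1$ on $\Phi$ for $T$ moves with $k\ge r$ pebbles, then every flat position is $T$-safe.*

*(c) If $f$ agrees on all $r$-tuples matched by flat positions, then $r$-WL$[f]$ does not distinguish them.*

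*Proof.* (a) The all-zero nodes of $e_1,\dots,e_{r+1}$ form a clique in $G_0$. Suppose that $G_1$ has a clique with the same stable 1-WL colors. It has one node from each $e_i$, and Lemma 2 gives $z_i=0$ at that node. Its nodes agree on all $p_{ij}$, so summing (2) gives $0=1$. Thus a colored $(r+1)$-clique occurs in $G_0$ and not in $G_1$. This is detected by $(r+1)$-WL and, for $r=2$, by one round of the triangle test.

(b) There are at most $r$ pebbles, so for some $j$ there is no pebble on $e_j$ or in the $j$-th copy of $\Phi$. Set $z_j=1$ and set all variables of the other copies to zero. For each unpebbled $e_i$ with $i\ne j$, the variable $p_{ij}$ is still free. Set all other free auxiliary variables to zero, and choose $p_{ij}$ to satisfy $e_i$. Then $e_j$ also holds, because the $z_i$ sum to one.

Duplicator uses these fixed values outside copy $j$. Inside copy $j$ she holds $z_j=1$.

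(c) A flat position with at most $r-1$ pebbles extends to a flat position on any further equation. For an equation of a copy of $\Phi$, use zeros. An unpebbled $e_i$ has $r$ auxiliary variables, of which at most $r-1$ are assigned, so a free one can satisfy it.

The induction of Lemma 1 now applies to flat positions and $r$-WL$[f]$ for any number of rounds. Every $r$-tuple of equations carries a flat position, so the color multisets agree. ∎

*Proof of Theorem 2.* Let $\Phi$ be the circuit of Lemma 3. Part 1 is Lemma 4(a). By Lemma 4(b) and Lemma 1, every $(k,T)$-encoding agrees on tuples matched by flat positions. Lemma 4(c) gives part 2. ∎

**Corollary 1.** *SEK 1-WL does not dominate Subgraph 1-WL or ESAN. One pair of graphs witnesses this for all hop counts, walk lengths and aggregators.*

*Proof.* Take $r=2$, $k=4$ and $T$ large. Since $n=O(T)$, the encoding of [1] together with all distances is a $(4,T)$-encoding. ∎

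The argument for Theorem 2 of [1] fails at its Eq. (5). That step replaces the ego-network *with its current colors* by an encoding of the uncolored ego-network and separate color multisets. This loses the information about which colored neighbors are adjacent.

In the other direction, we can place the basic form of SEK 1-WL below ESAN. The argument follows those for distances and walks in [4, 7].

**Proposition 1.** *Suppose that the encoding of [1] uses the walk on the whole graph, shortest-path distances, and sum or mean aggregation. Then ESAN is strictly more powerful than SEK 1-WL.*

*Proof.* Use the stable colors of ESAN, and let $H$ be the transition matrix. The color $\eta(u,v)$ determines how many neighbors of each color $v$ has. The root has a color class of size one. Double counting edges therefore shows that $c(u)$ determines the multiset of $\eta(u,v)$ over the component of $u$.

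Multiplication by $H$ sends functions of $\eta(u,\cdot)$ to functions of $\eta(u,\cdot)$. Start with the indicator of the root or of a distance shell. It follows that $\eta(u,v)$ determines $H^t_{vu}$ and the sum of $H^t_{vw}$ over each shell. By reversibility it also determines $H^t_{uv}$.

Hence $c(u)$ determines the encoding of $u$ and all the multisets in the SEK update. Strictness is Corollary 1. ∎

### 4.2 Encodings computed repeatedly

The graphs of Theorem 2 become easy if the encoding is recomputed after message passing. We now show that this remedy also fails in general.

**Definition 3.** (***Interleaved network***) An interleaved network of order $k$ starts from the initial $k$-WL coloring and applies two operations in any sequence.

- A *layer* is one round of $k$-WL.
- A *phase* runs (1) for any number of rounds, with $f(u,v)$ the current color of $(u,v,\dots,v)$. It then appends to each tuple the resulting colors of its entries.

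**Theorem 3.** *There is a constant $C$ with the following property. For all $T\ge k\ge3$, there are two graphs of maximum degree at most $C$, each with $n\le CT\log^4k$ nodes, that the triangle test distinguishes. Every interleaved network of order $k$ that distinguishes them with $L$ layers and $R$ phases satisfies*

$$L+R\lceil\log n+2\rceil>T.$$

*Proof.* Take the systems from the proof of Theorem 1 and seal every gate, using (2) with $r=2$. Every equation now contains exactly one wire variable.

The empty position is still $(T+k)$-safe. Duplicator treats a pebble in a sealed gate as a pebble on the original gate. She keeps one choice of its auxiliary variables for as long as the gate is pebbled.

*The triangle test succeeds.* Repeat the proof of Lemma 2 with stable triangle colors. For a gate $z=x+y$, let $d(z)$ be its sealed equation containing $z$. Only the case $e=d(z)$ changes.

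A node $(d(z),\alpha)$ lies in a triangle with nodes of the other two equations of this gate. A node $(d(z),\alpha')$ of the same color lies in a triangle with the same colors, and hence in the same fibres. By induction the two triangles agree on $x$ and $y$. In both we have $z=x+y$, so they agree on $z$. The designated equation then separates the graphs as before.

*A phase is worth few moves.* Put $\mu=\lceil\log n+2\rceil$. Suppose that tuples matched by $\tau$-safe positions have equal current colors. We show that, after a phase, the same holds for $(\tau+\mu)$-safe positions.

The *trace* of a position records, for each pebbled equation $e$, the value $y_e$ of its wire variable. Flipping all three auxiliary variables of a gate preserves every equation, and hence preserves safety. Two positions on the same one or two equations with the same trace differ by such flips.

Form a 2-CNF formula in the variables $y_e$. For every pair $e,e'$, including $e=e'$, it forbids each pair of values that is not the trace of a $\tau$-safe position.

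We claim that if a one-pebble position with $y_e=a$ is $(\tau+\mu)$-safe, then the formula has a solution $\sigma$ with $\sigma_e=a$. Suppose not. By the implication-graph criterion for 2-SAT [12], either the literal $y_e=a$ implies its negation, or both literals of some variable imply their negations.

After at most one move, Spoiler therefore has a pebbled true literal with an implication path to a pebbled false literal. The path has fewer than $2n$ arcs. He bisects it with a third pebble, always keeping a true start and a false end. Within $\mu$ moves in total he reaches a violated clause. That position is not $\tau$-safe, a contradiction.

Given a solution $\sigma$, relate $(e,\alpha)\in G_0$ to $(e,\alpha')\in G_1$ when their wire values differ by $\sigma_e$. Relate their equally numbered leaves as well. Let $u,u'$ be related, and let $e'$ be any equation. There is a $\tau$-safe position on $\{e,e'\}$ whose trace agrees with $\sigma$. After a flip if necessary, it matches $u$ with $u'$. It gives a bijection $v\mapsto v'$ on the fibre of $e'$ such that $v,v'$ are related and $f(u,v)=f(u',v')$.

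By induction on the rounds of (1), related nodes always have equal colors. By the claim, each pair of nodes matched by a $(\tau+\mu)$-safe position is related under some solution. This proves the assertion about a phase.

*Conclusion.* A layer raises the required safety by one, as in Lemma 1, and a phase raises it by $\mu$. If $L+R\mu\le T$, then $T$-safe positions match equal final colors. Every $k$-tuple of equations carries such a position, so the color multisets agree. ∎

## 5 Space and time complexity

Adding isolated nodes to both graphs does not affect our proofs. Theorem 2 therefore gives a constant $\varepsilon>0$ with the following property: for all large $n$ and all $3\le k\le\varepsilon n/\log^4n$, no encoding of order $k$ and depth $\varepsilon n/\log^4k$ lifts message passing to the triangle test. Such an encoder may store $n^k$ features, so nearly exponential space does not remove the need for nearly linear depth.

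Conversely, the triangle test stabilizes on two $n$-node graphs within $2n$ rounds. Each round is expressible with three variables and constant quantifier depth. Its stable coloring is thus a $(3,O(n))$-encoding. The least sufficient depth is $\Theta(n)$ for every constant $k\ge3$. Throughout the range above, it lies between $\Omega(n/\log^4k)$ and $O(n)$.

An encoding might also be computed by a parallel algorithm that does not work in WL rounds. The next theorem makes no assumption about the algorithm.

**Theorem 4.** *Fix $k\ge2$. Let $f$ assign bit strings to pairs of nodes, and suppose that it is determined by the stable $k$-WL colors. If 2-WL$[f]$ dominates the triangle test, then computing $f$ is P-hard under logarithmic-space truth-table reductions. In particular, $f$ is not in NC unless P $=$ NC.*

*Proof.* We reduce from the value problem for monotone circuits with two distinct operands per gate and fan-out at most two, which is P-complete [13]. We may assume that the output gate is not an input and feeds no gate.

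Fix an odd prime $q>2k$. Give every gate $g$, including each input, variables $x_{g,a}$ for $a\in\mathbb F_q^2$. Give the wires leaving $g$ different signs $\epsilon\in\{1,-1\}$. For a wire from $g$ to $h$ with sign $\epsilon$, put

$$S_{g,h,a}=\sum_{t\in\mathbb F_q}x_{g,\,a+(t,\epsilon t^2)}.$$

Two different sums share at most two variables, since distinct parabolas of this form meet in at most two points. For each $a$, the system $\Phi$ contains:

- $x_{h,a}=0$, if $h$ is a true input;
- $x_{h,a}=S_{g,h,a}+S_{g',h,a}$, if $h=g\wedge g'$;
- both $x_{h,a}=S_{g,h,a}$ and $x_{h,a}=S_{g',h,a}$, if $h=g\vee g'$.

Let $z$ be a variable of the output gate. Construct $G_0$ and $G_1$ as in Lemma 4, with $r=2$ and all labels distinct.

Suppose that the circuit is true. All variables of true gates are derived, so the triangle test distinguishes the graphs. By hypothesis, so does 2-WL$[f]$. Lemma 4(c) implies that $f$ disagrees on some pairs matched by a flat position.

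Suppose that the circuit is false. Duplicator gives each newly assigned variable the default value zero, except that $z$ gets one. If the new equation contains a sum from a false gate, the other pebbled equations cover at most $2(k-1)<q$ of its variables. She adjusts a free one to satisfy the equation. This never changes $z$ or a variable of a true gate. If the equation contains no such sum, all its variables belong to true gates and are zero.

She therefore holds $z=1$ forever. By Lemma 4(b) and Lemma 1, $f$ agrees on all pairs matched by flat positions.

The graphs and the list of matched pairs are computable in logarithmic space. Comparing the values of $f$ on this list decides the circuit. ∎

## 6 Related Work

**Limits of encodings.** Feng et al. [5] bound $K$-hop message passing by 3-WL, and Zhang et al. [4] compare distance-based refinement with ESAN. Barceló et al. [6] study the power and limits of homomorphism-count features. Rattan and Seppelt [7] and Zhang, Zhao and Maron [8] place spectral features strictly below 3-WL. Schönherr et al. [9] separate GNNs with precomputed homomorphism counts from networks that evaluate patterns inside their layers. Their result is the closest in spirit to Theorem 2. Each of these works treats a specified family of features, whereas our bound depends only on order and depth.

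**Lower bounds on WL rounds.** Fürer [14] proved linear lower bounds for fixed $k$. Berkholz and Nordström [15] used XOR systems that are refutable with few pebbles but need many rounds even with more. Grohe, Lichter and Neuen [16] improved this with layered expanders and a closure strategy, using $T\cdot\mathrm{poly}(k)$ variables for $T$ rounds. Theirs is the closest construction to Lemma 3. Layers wider than $k$ cannot give more than about $\sqrt n$ rounds when $k$ is comparable to $T$. The new point in Lemma 3 is the polylogarithmic dependence on $k$.

The condensation and compression methods of [15–18] give larger round bounds for structures whose separation already needs higher-order WL. They do not give small graphs separated by 1-WL.

**Techniques.** Closures in expanding systems are a standard tool in proof complexity [19]. Edges at every distance scale appear in the depth-robust graphs of Erdős, Graham and Szemerédi [20], and Lemma 3 is analogous to the pebbling bound of Paul, Tarjan and Celoni [21]. The system (2) is the parity gadget of [10] on a complete graph. Theorem 4 builds on the idea of Grohe's proof that WL equivalence is P-complete [22].

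## 7 Conclusion

Shallow encodings cannot give $K$-hop message passing the full power of a subgraph GNN. Increasing their order saves at most a polylogarithmic factor in depth, and recomputing them a few times does not close the gap. A subgraph layer can examine local structure after distant information has arrived, and an encoding must be almost as deep as the whole network to anticipate that information.

These are worst-case results, and they are consistent with the empirical benefits reported in [1]. They do not cover symmetry-breaking features or algorithms outside the WL hierarchy, such as Gaussian elimination over $\mathbb F_2$. We have not determined the optimal dependence on $\log k$. It also remains open whether Theorem 3 extends to phases of order greater than two.

## A Appendix: Proof of Lemma 3

We first choose a periodic pattern of dependencies with two expansion properties. We then give Duplicator's strategy for the resulting long equations. Finally, we convert these equations into a circuit.

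### A.1 The pattern

Set

$$\gamma=2^{-8},\qquad h=8D,\qquad w=1+h(D+1),\qquad B=48kw/\gamma,\qquad M=2^{D+2},$$

where $D\ge4$ is the least integer for which $B\le2^D$. Then $D=O(\log k)$ and $w=O(\log^2k)$.

For a residue $i\in\mathbb Z_M$ and a scale $s\in\{0,\dots,D\}$, define the *window*

$$I(i,s)=(i-2^{s+1},\ i-2^s]\subseteq\mathbb Z_M.$$

It has $2^s$ elements. Each residue $i$ has $w$ *slots*. One slot points to $i$ itself. For each scale $s$ there are $h$ further slots, which point to $i-o(i,s,l)$ for $l=1,\dots,h$. The offsets satisfy $2^s\le o(i,s,l)<2^{s+1}$, so these slots point into $I(i,s)$.

For $S\subseteq\mathbb Z_M$, let $V(S)$ be the set of residues to which the slots of $S$ point. We use the following terms.

- A window is *$S$-sparse* if at most a $\gamma$ fraction of it lies in $V(S)$.
- $S$ *threatens* $i\notin S$ if, for some $S$-sparse window $I(i,s)$, at least $h/4$ of the scale-$s$ slots of $i$ point into $V(S)$.
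- $S$ is *closed* if it threatens no residue.
- A slot of $i\in S$ is *private in $S$* if no other slot of $S$ points to the same residue.

**Lemma 5.** *The offsets can be chosen so that the following hold.*

*(P1) In every nonempty sequence of distinct residues, fewer than half are threatened by the set of their predecessors.*

*(P2) Let $J\ne\emptyset$, and choose a $J$-sparse window $I(i,s(i))$ for each $i\in J$. Then some $i\in J$ has at least $h/4$ slots of scale $s(i)$ that are private in $J$.*

*Proof.* Choose all offsets independently and uniformly.

For (P1), fix a sequence of length $m$ and reveal its slots in order. Given the earlier residues and their slots, the next residue is threatened with probability at most

$$(D+1)\,2^h\gamma^{h/4}=(D+1)2^{-h}.$$

A union bound over sequences and over the sets of threatened positions shows that (P1) fails with probability at most

$$\sum_{m\ge1}\Big(2M\sqrt{(D+1)2^{-h}}\Big)^m<\tfrac12.$$

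For (P2), fix $J$ of size $m$ and fix the scales. Call the $hm$ slots at these scales *selected*. Reveal all other slots of $J$ first, and then the selected slots one at a time.

Call a selected slot a *repeat* if it points to a residue already hit, at a moment when the residues already hit occupy at most a $\gamma$ fraction of its window. Each selected slot is a repeat with conditional probability at most $\gamma$.

Suppose that all the chosen windows are $J$-sparse. A selected slot that is not private is then either a repeat, or the first slot to hit a residue that a later repeat also hits. The selected slots that are not private thus number at most twice the repeats. Failure of (P2) therefore requires at least $3hm/8$ repeats, which has probability at most

$$2^{hm}\gamma^{3hm/8}=2^{-2hm}.$$

Summing over $J$ and the scales gives at most $\sum_{m\ge1}(M(D+1)2^{-2h})^m<1/2$. Both properties hold with positive probability. ∎

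Fix such offsets. To *close* a set, add threatened residues one at a time until none remains. By (P1), a set built from $m$ freely chosen residues, with closing steps in between, has at most $2m$ elements.

### A.2 Extending a solution

Put $N=B\lceil T/k\rceil+1$. Take variables $x_j$ for all integers $j<N$, and let $x_N$ be the constant one. For each integer $i\le N$, define

$$E_i:\quad x_i=\sum_{s=0}^{D}\sum_{l=1}^{h}x_{\,i-o(i\bmod M,\,s,\,l)}.$$

An *$S$-solution* assigns values, with finitely many ones, to all variables whose residues lie in $V(S)$. It must satisfy every $E_i$ whose residue lies in $S$.

During play, the *frontier* is the smallest index that has ever held a one. Initially it is $N$. An interval of $\mathbb Z_M$ is *$S$-heavy* if more than a $\gamma/4$ fraction of it lies in $V(S)$.

**Lemma 6.** *Let $S$ be closed, and let $S\subseteq S'$ with $|S'|\le6k$. Every $S$-solution extends to an $S'$-solution. The extension can be chosen so that every index crossed by the frontier has its residue in an $S'$-heavy interval.*

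*Proof.* Since $|V(S')|\le6kw\le\gamma2^D$, every window of scale $D$ is $S'$-sparse. For $i\in S'\setminus S$, let $s(i)$ be the least scale at which its window is $S'$-sparse. We have $s(i)\ge1$, because $I(i,0)=\{i-1\}\subseteq V(S')$. The chosen window is also sparse for every subset of $S'$.

Apply (P2) to $J=S'\setminus S$. Some $i\in J$ has at least $h/4$ private slots at scale $s(i)$. Since $S$ is closed, fewer than $h/4$ slots of $i$ at that scale point into $V(S)$. Choose a private slot pointing outside $V(S)$, and call it the *pivot* of $i$. Remove $i$ from $J$ and repeat.

This orders $S'\setminus S$ as $i_1,\dots,i_m$. No other slot of $S\cup\{i_t,\dots,i_m\}$ points to the same residue as the pivot of $i_t$.

Set all new variables to zero, and process $i_m,\dots,i_1$ in that order. For each violated $E_i$ with $i\equiv i_t\pmod M$, flip the variable at its pivot. This repairs $E_i$. It affects no equation of $S$, no equation processed earlier, and no other equation with residue $i_t$. Only finitely many equations are violated at any stage. The result is an $S'$-solution.

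It remains to follow the frontier. A violated equation $E_i$ contains a one, so the current frontier is at most $i$. Let $s$ be the scale of its pivot. The flipped index exceeds $i-2^{s+1}$, so any indices crossed by the frontier lie in $(i-2^{s+1},i]$.

Modulo $M$, this interval contains $I(i,s-1)$. By the minimality of $s$, that window contains more than $\gamma2^{s-1}$ elements of $V(S')$. The interval has length $2^{s+1}$, so it is $S'$-heavy. ∎

### A.3 Duplicator's strategy

Duplicator maintains a closed set $S$ containing the residues of all pebbled equations. She also maintains an $S$-solution, from which she answers. She starts with $S=\emptyset$ and divides the game into epochs of $k$ moves.

At the start of an epoch, $S$ has been obtained by closing at most $k$ residues. When Spoiler pebbles an equation, she adds its residue, closes the set, and applies Lemma 6. By (P1), $|S|\le4k$ throughout the epoch.

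At the end of the epoch, she closes the residues of the currently pebbled equations afresh. This gives a closed set $S^{\rm new}$ of size at most $2k$. She extends her solution to $S^*=S\cup S^{\rm new}$ by Lemma 6, and then restricts it to $S^{\rm new}$. No pebbled value changes.

Every set used in the epoch lies in $S^*$, and $|S^*|\le6k$. Hence all indices crossed by the frontier during the epoch have residues in the union $U$ of the $S^*$-heavy intervals. In a minimal subfamily of these intervals covering $U$, each residue lies in at most two intervals. Therefore

$$|U|\le\frac{8}{\gamma}|V(S^*)|\le\frac{48kw}{\gamma}=B<M.$$

The crossed indices are consecutive, so there are at most $B$ of them. After $T$ moves, the frontier is at least $N-B\lceil T/k\rceil=1$.

Thus Duplicator survives $T$ moves on $E_1,\dots,E_N$ and assigns zero to every $x_j$ with $j\le0$ that she assigns at all.

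### A.4 Conversion to a circuit

For $1\le i\le N$, build a chain of gates that starts from a fresh zero input. The chain adds the right-hand terms of $E_i$ with positive index, one at a time. Its last wire represents $x_i$, and the last wire for $i=N$ is the output $z$.

Each use of $x_i$ in a later chain gets its own copy. The copies are made by a further chain of gates, each of which adds a fresh zero input. The result is a zero circuit. Since $T\ge k$, we have $N=O(Tw)$, so the number of wires is

$$O(Nw)=O(Tw^2)=O(T\log^4k).$$

Let $E_i$ *own* the equations in the chain that computes $x_i$ and in the chain that copies it, including their input equations. Duplicator treats a pebble on a circuit equation as a pebble on its owner. She assigns zero to inputs, the corresponding partial sums to the wires of computing chains, and the value of $x_j$ to copies of $x_j$.

Only copy wires occur in equations with different owners, and both owners then contain the copied variable. Her answers are therefore consistent. They satisfy the circuit equations, because the owners are satisfied and all variables of nonpositive index are zero.

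Whenever the output is assigned, $E_N$ is pebbled and gives it the value $x_N=1$. Hence Duplicator holds $z=1$ for $T$ moves. ∎
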